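# Approximately Solving Influence Diagrams of Unbounded Treewidth and Cardinality

Claude

*Autonomous unpublished manuscript*

## Abstract

Mauá, de Campos and Zaffalon gave a fully polynomial-time approximation scheme for influence diagrams whose treewidth and variable cardinality are both bounded. We show that neither bound is needed for shared information. When a diagram is recursively split into parts, a variable observed by every decision of a part may have any number of values. If it is merely remembered there, it need not count toward the width at all. Our scheme is deterministic, allows rewards of any sign, and loses at most an $\epsilon$ fraction of the gap between the best and the worst strategy. For two families of controlled hidden Markov chains we prove, under standard assumptions, that it applies whenever any fully polynomial scheme exists.

## 1 INTRODUCTION

An influence diagram describes a random system, the decisions that affect it, and what is known when each decision is made. In a limited memory influence diagram [10] this knowledge is arbitrary, so the model covers both forgetful agents and teams. Finding an optimal strategy is NP-hard already for treewidth two and ternary variables, and with unrestricted cardinalities it is also hard to approximate [13].

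Mauá, de Campos and Zaffalon [12] proved that there is a fully polynomial-time approximation scheme (FPTAS) if both the treewidth and the cardinalities are bounded. De Campos [5] had obtained a similar result for MAP inference. We know of no later work that weakens these two hypotheses for general limited memory diagrams. They are restrictive, because together they allow each decision to observe only a constant number of bits.

In stochastic control, some problems with long memories are known to be manageable. A single agent with full recall can discretize its belief about a small hidden state [11], and fully observed state components need not enter that belief [15]. Nayyar, Mahajan and Teneketzis [14] reduce a team with a common, ever-growing history to a single agent. Hansen [9] carries the single-agent techniques over to diagrams with no-forgetting. All these methods depend on one shared history that is never lost.

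In this paper we let each part of a diagram have its own common knowledge, which other parts may lack or forget. Our main result, Theorem 8, strengthens the theorem of [12] in three ways.

- Commonly observed variables may have unbounded cardinality.
- Commonly remembered variables are not counted in the width, so the treewidth may be linear in the number of nodes.
- The error is measured against the range of attainable expected utilities. This implies the multiplicative guarantee of [12] and remains meaningful for rewards of mixed sign.

We then prove two dichotomies (Theorems 9 and 10). For controlled hidden Markov chains, they show that the first two extensions are best possible.

Several ingredients are borrowed. Propagating sets of probability–utility pairs comes from [12, 13], prescriptions indexed by common information from [14], and pruning between successive sums of sets from [4]. Our pruning rule follows the affine normalization of Agarwal, Har-Peled and Varadarajan [1] and uses barycentric spanners [3]. The search for a decomposition adapts the method of Arnborg, Corneil and Proskurowski [2].

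## 2 INFLUENCE DIAGRAMS

Consider a machine that is operated for $n$ steps. Its condition $X_t$ has few possible values and cannot be seen. At step $t$ an instrument gives a reading $O_t$ with many possible values, and a technician chooses an action $D_t$. If all readings are logged, then $D_n$ has $n$ parents of large cardinality, and both hypotheses of [12] fail. Yet the steps from $t$ onward are linked to the past only by $X_t$ and by old readings that all the remaining technicians know.

Formally, an influence diagram is a directed acyclic graph on a set $\mathcal N=\mathcal C\cup\mathcal D\cup\mathcal V$ of chance, decision and value nodes. We call the chance and decision nodes *variables*. Each chance variable $C$ has a table $P(C\mid\mathtt{Pa}(C))$. Each value node $V$ is childless and has a reward table $U_V(\mathtt{Pa}(V))$. All numbers are rational, and rewards may be negative. The *audience* of a variable is the set of decisions that have it as a parent.

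We write $N$ for the size of the input, which lists the graph, the domains and these tables. It contains no tables for the decisions.

### 2.1 The Strategy Selection Problem

A pure *policy* for $D$ maps assignments of $\mathtt{Pa}(D)$ to actions, and a *strategy* $\mathcal S$ has one policy per decision. Its expected utility $\mathrm E_{\mathcal S}$ is the expected sum of the rewards. Let $\mathrm{MEU}$ and $\mathrm{mEU}$ be the largest and smallest expected utilities. By multilinearity, both are attained by pure strategies even if randomization is allowed.

Given $0<\epsilon<1$, we seek a strategy, together with its expected utility, such that
$$
\mathrm{MEU}-\mathrm E_{\mathcal S}\le\epsilon\,(\mathrm{MEU}-\mathrm{mEU}). \tag{1}
$$
This criterion [19] does not depend on the origin or the unit of utility. For nonnegative rewards, applying (1) with $\epsilon/(1+\epsilon)$ gives the multiplicative guarantee $\mathrm{MEU}\le(1+\epsilon)\mathrm E_{\mathcal S}$ of [12]. An FPTAS must run in time polynomial in $N$ and $1/\epsilon$. Policy tables can be exponentially large, so we return policies as decision diagrams.

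### 2.2 Hierarchies

The *scope* of a variable consists of the variable and its parents. The scope of a value node is its set of parents. Let $A\subseteq\mathcal N$.

- A variable *occurs* in $A$ if it is in the scope of a node of $A$.
- It *acts* in $A$ if it is a decision of $A$, or is in the scope of a chance or value node of $A$.
- The *boundary* $\partial A$ is the set of variables that occur both in $A$ and in $\mathcal N\setminus A$.

The *common knowledge* of $A$ is $K(A)=\bigcap_{D\in A\cap\mathcal D}\mathtt{Pa}(D)$. If $A$ has no decision, $K(A)$ is the set of all variables. We put
$$
H(A)=\partial A\setminus K(A),\qquad L(A)=\partial A\cap K(A),\qquad Q(A)=\{X\in L(A): X\text{ acts in }A\}.
$$
The variables of $H(A)$ are hidden from some decision of $A$. Those of $L(A)\setminus Q(A)$ are merely remembered.

**Definition 1.** Fix $k$ and $\kappa$. A nonempty set $A$ is *narrow* if $|H(A)\cup Q(A)|\le k$ and, unless $|A|=1$, every variable of $H(A)$ has at most $\kappa$ values. A *$(k,\kappa)$-hierarchy* is a rooted binary tree with leaf set $\mathcal N$ in which every *cluster*, that is, every set of leaves below a vertex, is narrow.

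The definition does not restrict the cardinalities in $L(A)$ or the size of $L(A)\setminus Q(A)$. In the example, the set $A$ of nodes that come after $X_t$ has $H(A)=\{X_t\}$ and $Q(A)=\emptyset$.

**Proposition 2.** *A diagram of treewidth $\omega$ whose variables have at most $\kappa$ values has an $(\omega+1,\kappa)$-hierarchy. At most $\omega$ of its variables share any one nonempty audience.*

*Proof.* Root a tree decomposition of width $\omega$, and hang each node as a new leaf below a bag containing its scope. Make the tree binary by duplicating bags, discard branches without nodes, and suppress vertices with one child. By running intersection, the boundary of a cluster lies in the bag at its top, or in a single scope if the cluster is a leaf. The second claim holds because a decision has at most $\omega$ parents. □

## 3 FINDING PROVABLY GOOD STRATEGIES

Throughout this section a $(k,\kappa)$-hierarchy is given. We write a probability–utility pair as $p+u\theta$, where $\theta^2=0$. Under a pure strategy each node has a *factor*: its table for a chance node, the indicator of its policy for a decision, and $1+U_V\theta$ for a value node. The product of all factors, summed over all variables, is $1+\mathrm E_{\mathcal S}\theta$.

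A *plan* for a cluster $A$ gives each decision $D\in A$ a map from assignments of $\mathtt{Pa}(D)\setminus L(A)$ to actions. Every such decision observes $L(A)$. Choosing pure policies in $A$ is therefore the same as choosing a plan $\pi_\ell$ independently for each assignment $\ell$ of $L(A)$.

Fix $\ell$ and a plan $\pi$. Multiply the factors of $A$, and sum out the variables that occur only in $A$. The result is a function of $H(A)$, called the *potential* of the plan. It depends on $\ell$ only through its restriction $q$ to $Q(A)$, so we denote it by $\psi_A(\pi,q)$. We regard it as a real vector with two coordinates per assignment of $H(A)$. Once the policies outside $A$ are fixed, there are linear functionals $F_\ell$ such that
$$
\mathrm E_{\mathcal S}=\sum_\ell F_\ell\big(\psi_A(\pi_\ell,\ell|_{Q(A)})\big). \tag{2}
$$

The algorithm stores a list $\mathcal K_A[q]$ of plans for each $q$, and never enumerates the assignments $\ell$. We say that a strategy is *listed at $A$* if $\pi_\ell\in\mathcal K_A[\ell|_{Q(A)}]$ for all $\ell$. At a leaf we list all plans. A decision has one plan per action, and any other node has only the empty plan.

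Now let $A$ have children $B_1$ and $B_2$. The set $\partial B_1\cup\partial B_2$ is the disjoint union of $L(A)$ and
$$
R=\big((\partial B_1\cup\partial B_2)\cap K(A)\big)\setminus\partial A,\qquad G=(\partial B_1\cup\partial B_2)\setminus K(A).
$$
Let $G_i=G\cap L(B_i)$. This is the boundary information that is common in $B_i$ but not in $A$. Since $K(A)=K(B_1)\cap K(B_2)$, we have
$$
H(A)\cup H(B_i)\subseteq G,\qquad Q(B_i)\subseteq Q(A)\cup R\cup G_i .
$$
A variable in $(\partial B_1\cup\partial B_2)\setminus\partial A$ occurs in both children and nowhere else. It therefore lies in both boundaries. It is also a node of one child, where it acts. Hence
$$
R\subseteq Q(B_1)\cup Q(B_2),\qquad G\subseteq H(A)\cup H(B_1)\cup H(B_2). \tag{3}
$$
Moreover, if $B_i$ contains a decision, then all of $K(A)$ occurs in $B_i$, and so
$$
L(B_i)=L(A)\cup R\cup G_i. \tag{4}
$$

Fix assignments $q$ of $Q(A)$ and $r$ of $R$. A *prescription* is a pair $(\lambda_1,\lambda_2)$, where $\lambda_i$ maps each assignment $g_i$ of $G_i$ to a plan in $\mathcal K_{B_i}[q_i]$. Here $q_i$ is the restriction of $(q,r,g_i)$ to $Q(B_i)$. The potential of the prescription is
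$$
\sum_{G\setminus H(A)}\psi_{B_1}(\lambda_1(g_1),q_1)\;\psi_{B_2}(\lambda_2(g_2),q_2). \tag{5}
$$
Let $\mathcal A[q,r]$ be the set of these potentials. Let $\Sigma[q]=\sum_r\mathcal A[q,r]$ be the set of all sums with one term chosen for each $r$.

**Lemma 3.** *Every vector in $\Sigma[q]$ is the potential at $q$ of a plan for $A$. If a strategy is listed at $B_1$ and $B_2$, then for every $\ell$ the potential of its plan $\pi_\ell$ for $A$ lies in $\Sigma[\ell|_{Q(A)}]$.*

*Proof.* Choose a prescription for each $r$. By (4), a decision of $B_i$ can read $r$ and $g_i$ and then follow $\lambda_i(g_i)$. This defines a plan for $A$. To compute its potential, first sum out the variables that occur only in $B_1$ or only in $B_2$. This leaves the product in (5). It remains to sum over $G\setminus H(A)$ and $R$, which gives the sum of the chosen potentials.

Conversely, take a strategy listed at both children, and fix $\ell$ and $r$. Its plan for $B_i$ is then a function of $g_i$ with values in $\mathcal K_{B_i}[q_i]$. This follows from (4), and is trivial if $B_i$ has no decision. The two functions form a prescription. □

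The sets $\Sigma[q]$ can be exponentially large, so we prune while forming them. For a finite set $\mathcal B$ of vectors and a linear functional $F$, let $\operatorname{sp}_F\mathcal B=\max_{\mathcal B}F-\min_{\mathcal B}F$. A subset $\mathcal B'\subseteq\mathcal B$ is a *$\delta$-covering* if
$$
\max_{\mathcal B'}F\ge\max_{\mathcal B}F-\delta\operatorname{sp}_F\mathcal B\qquad\text{for every linear }F.
$$

**Algorithm 1** Propagating Lists of Plans

1. Set $\delta=\epsilon/N^{2k+1}$ and list all plans at the leaves.
2. For each other cluster $A$, children first, and each assignment $q$ of $Q(A)$:
   - set $\mathcal B=\{0\}$;
   - for each assignment $r$ of $R$, replace $\mathcal B$ by a $\delta$-covering of $\mathcal B+\mathcal A[q,r]$;
   - store in $\mathcal K_A[q]$ one plan for each vector of $\mathcal B$.
3. Return the plan of largest expected utility at the root.

A plan is stored as its prescriptions, which point to plans of the children. At the root the boundary is empty, so a plan is a strategy and its potential is $1+\mathrm E_{\mathcal S}\theta$. To find the action of a decision $D$, we follow pointers from the root to the leaf $D$, reading $r$ and $g_i$ on the way. By (4), this reads only parents of $D$. The stored lists thus give a decision diagram for every policy.

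**Theorem 4.** *The strategy returned by Algorithm 1 satisfies (1).*

*Proof.* Consider a cluster $A$ with two children. By (3), $R$ has at most $N^{2k}$ assignments. Both $\max F$ and $\operatorname{sp}_F$ are additive over sums of sets. Every set that is pruned while computing $\mathcal K_A[q]$ lies in a partial sum of the sets $\mathcal A[q,r]$, so its spread is at most $\operatorname{sp}_F\Sigma[q]$. Adding up the losses gives
$$
\max_{\pi\in\mathcal K_A[q]}F(\psi_A(\pi,q))\ge\max_{\Sigma[q]}F-\frac{\epsilon}{N}\operatorname{sp}_F\Sigma[q]. \tag{6}
$$

Take a strategy that is listed at both children. Keep its policies outside $A$, and replace each $\pi_\ell$ by the plan of $\mathcal K_A[\ell|_{Q(A)}]$ that maximizes $F_\ell$. The new strategy is listed at $A$. By (2), (6) and Lemma 3, the expected utility falls by at most
$$
\frac{\epsilon}{N}\sum_\ell\operatorname{sp}_{F_\ell}\Sigma[\ell|_{Q(A)}].
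$$
Plans can be chosen independently for different $\ell$. By Lemma 3, one strategy therefore attains all the maxima in this sum, and another attains all the minima. The sum is the difference of their expected utilities, so it is at most $\mathrm{MEU}-\mathrm{mEU}$.

Start with an optimal pure strategy, which is listed at every leaf, and make this replacement at each cluster, children first. A replacement does not affect disjoint clusters. After fewer than $N$ replacements the strategy is listed at the root and has lost at most $\epsilon(\mathrm{MEU}-\mathrm{mEU})$. The returned strategy is at least as good. □

## 4 A FULLY POLYNOMIAL-TIME APPROXIMATION SCHEME

It remains to find small coverings, to enumerate the prescriptions, and to obtain a hierarchy.

**Algorithm 2** Computing a $\delta$-Covering of $\mathcal B\subset\mathbb Q^\rho$

1. Choose $v_0,\dots,v_j\in\mathcal B$ that form an affine basis of the affine hull of $\mathcal B$.
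2. Write each $v\in\mathcal B$ as $v_0+\sum_{i=1}^j c_i(v)(v_i-v_0)$. If some $|c_i(v)|>2$, replace $v_i$ by $v$ and repeat this step.
3. Keep one vector for each value of $(\lfloor\rho\, c_i(v)/\delta\rfloor)_{i=1}^j$.

**Lemma 5.** *Algorithm 2 runs in polynomial time and returns a $\delta$-covering with at most $(4\rho/\delta+2)^\rho$ elements.*

*Proof.* Fix $j$ coordinates on which the vectors $v_i-v_0$ have nonzero determinant. Each replacement more than doubles the absolute value of this determinant. The determinant always has polynomial bit size, so there are polynomially many replacements. At the end all coefficients lie in $[-2,2]$, which gives the bound on the size. If $v'$ is kept in place of $v$, then
$$
|F(v)-F(v')|\le\frac\delta\rho\sum_{i=1}^j|F(v_i)-F(v_0)|\le\delta\operatorname{sp}_F\mathcal B. \qquad\square
$$

**Lemma 6.** *Let $d=\kappa^k$. For fixed $k$ and $\kappa$, Algorithm 1 can be run in time $(N/\epsilon)^{O(kd^4)}$.*

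*Proof.* Every coordinate of a potential is a sum of at most exponentially many products, each using at most one entry of each table. The product of all input denominators is a common denominator. All numbers therefore have polynomial bit size.

Potentials of clusters other than leaves have dimension at most $2d$. By Lemma 5, every list has at most $\Lambda=(N/\epsilon)^{O(kd)}$ elements. By (3), the sets $Q(A)$, $R$ and $G$ have $N^{O(k)}$ assignments. Thus it suffices to compute each $\mathcal A[q,r]$ from at most $\Lambda^{2d^3}$ prescriptions.

By (3), $G_1\subseteq H(A)\cup H(B_2)$ and $G_2\subseteq H(A)\cup H(B_1)$. Both sets have at most $d^2$ assignments, and we can enumerate all prescriptions, unless one child is a single decision that belongs to the other child's set. Say $B_2=\{D\}$ and $D\in G_1$.

In that case $G_2$ still has at most $d^2$ assignments. Indeed, if $B_1$ is also a single decision, then it observes $D$, and by acyclicity it is not observed by $D$. We enumerate $\lambda_2$ first. It uses at most $d^2$ actions, and the terms of (5) in which $D$ takes any other value vanish. Only $d^3$ values of $\lambda_1$ can therefore matter, and we fix the others arbitrarily. □

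The boundaries in a hierarchy may be long. The next proof shows that they nevertheless come from a short list of candidates.

**Lemma 7.** *Fix $k$ and $\kappa$, and suppose that at most $k$ variables share any one nonempty audience. If a $(k,\kappa)$-hierarchy exists, one can be found in time $N^{O(k)}$.*

*Proof.* Call a set *good* if it is the leaf set of a binary tree whose clusters are all narrow. Boundaries are always taken in the whole diagram. We establish two facts and then give a dynamic program.

*(a) If $A$ is good, $\emptyset\ne C\subseteq A$ and $\partial C\subseteq\partial A$, then $C$ is good.*

Restrict the tree of $A$ to $C$, and let $B$ be a cluster that meets $C$. Suppose that $X$ occurs in $B\cap C$ and $X\notin\partial B$. Then $X$ occurs only in $B$, so $X\notin\partial A$ and hence $X\notin\partial C$. Thus $X$ occurs only in $B\cap C$. This shows that $\partial(B\cap C)\subseteq\partial B$. It follows that $H(B\cap C)\subseteq H(B)$ and $Q(B\cap C)\subseteq H(B)\cup Q(B)$, so $B\cap C$ is narrow.

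*(b) The boundary of a good set $A$ differs in at most $4k$ variables from $\emptyset$ or from some $\mathtt{Pa}(D)\cap\mathtt{Pa}(D')$, where possibly $D=D'$.*

If $A$ has no decision, then $\partial A=Q(A)$. If its only decision is $D$, then $K(A)=\mathtt{Pa}(D)$. Otherwise, take the smallest cluster containing all its decisions, and choose decisions $D\in B_1$ and $D'\in B_2$ from its two children. Then $K(A)\subseteq\mathtt{Pa}(D)\cap\mathtt{Pa}(D')$. The difference lies in $H(B_1)\cup H(B_2)$, so it has at most $2k$ elements.

In the last two cases, $\partial A\setminus K(A)=H(A)$ has at most $k$ elements. So does $K(A)\setminus\partial A$, because all its variables have audience $A\cap\mathcal D$. This proves (b). Let $\mathcal W$ be the resulting family of $N^{O(k)}$ candidate boundaries.

*The dynamic program.* For a set $W$ of variables, link two nodes if their scopes share a variable outside $W$. Call the connected components *$W$-components*. We decide goodness, in order of increasing size, for $\mathcal N$ and for all $(W_1\cup W_2)$-components with $W_1,W_2\in\mathcal W$. A singleton is good exactly when it is narrow.

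For a larger narrow set $A$, try all $W_i\in\mathcal W$ and all $H_i\subseteq T_i\subseteq W_i$ with $|T_i|\le k$, for $i=1,2$. A $(W_1\cup W_2)$-component $C\subsetneq A$ *fits side $i$* if

- $C$ is good and $\partial C\subseteq W_i$;
- every decision of $C$ observes all of $W_i\setminus H_i$;
- every variable of $W_i$ that acts in $C$ belongs to $T_i$.

Accept $A$ if it is a union of components that can be assigned to sides they fit, subject to two conditions. Neither side may be empty, and side $i$ must be a single node if $H_i$ has a variable with more than $\kappa$ values. This can be tested by trying one representative component for each side.

Any union $B$ of components that fit side $i$ has $H(B)\subseteq H_i$ and $Q(B)\subseteq T_i$. Merging the components of each side in any order, and then merging the two sides, shows that an accepted set is good.

Conversely, let $A$ be good, with children $B_1$ and $B_2$. Take $W_i=\partial B_i$, $H_i=H(B_i)$ and $T_i=H(B_i)\cup Q(B_i)$. By (b), this choice is tried. Each $B_i$ is a union of $(W_1\cup W_2)$-components $C$. These satisfy $\partial C\subseteq W_i$, because a variable of $W_{3-i}$ that occurs in $B_i$ belongs to $W_i$. By (a) they are good, so they fit side $i$, and $A$ is accepted. □

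Our main result follows from Theorem 4 and Lemmas 5–7.

**Theorem 8.** *Fix $k$ and $\kappa$. There is a deterministic FPTAS with guarantee (1), for rewards of any sign, on the influence diagrams that have a $(k,\kappa)$-hierarchy and in which at most $k$ variables share any one nonempty audience. The condition on audiences can be dropped if the hierarchy is supplied with the input.*

By Proposition 2, this contains the main theorem of [12].

## 5 WHICH INFORMATION PATTERNS ADMIT A SCHEME

We return to the machine of Section 2 and allow arbitrary memory. A *pattern* is a sequence of audiences $\Gamma_1,\dots,\Gamma_n$ with $s\in\Gamma_s\subseteq\{s,\dots,n\}$. A *chain diagram* with this pattern has an initial state $X_1$ and, for each step $t$:

- a signal $O_t$ with parent $X_t$;
- a decision $D_t$ with parents $\{O_s:t\in\Gamma_s\}$;
- a reward $V_t$ and a state $X_{t+1}$, each with parents $X_t,O_t,D_t$.

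Distinct signals have distinct audiences, so the condition on audiences in Theorem 8 always holds.

A pattern is *nested* if any two audiences are disjoint or one contains the other. In that case put $\Gamma_0=\{0,\dots,n\}$. For each $s\ge0$, the maximal audiences inside $\Gamma_s\setminus\{s\}$ partition that set. We call them the *blocks* of $s$. The *contact graph* of $s$ has these blocks as vertices, two being adjacent if they contain consecutive steps. A *run* of a set of steps is a maximal interval in it. The *fragmentation* of a nested pattern is the least $f$ such that every audience has at most $f$ runs and every contact graph has treewidth at most $f$.

**Theorem 9.** *Assume $\mathrm{FPT}\ne\mathrm W[1]$. Let $\mathcal P$ be a recursively enumerable class of patterns, and let $\kappa\ge1025$. Consider the chain diagrams with pattern in $\mathcal P$, at most $\kappa$ values per state, and unrestricted signals and actions. They admit an FPTAS if and only if the patterns in $\mathcal P$ are all nested and have bounded fragmentation.*

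For instance, remembering everything, remembering nothing, and keeping observations on a stack are all tractable. Remembering just the previous signal is not.

The second dichotomy bounds all cardinalities and concerns memory alone. An infinite pattern is *periodic* if there are $m$ and $\tau$ such that $\Gamma_{s+m}=\Gamma_s+m$ for all $s$ and, for $t>s+\tau$, we have $t\in\Gamma_s$ exactly when $t+m\in\Gamma_s$. It describes $m$ agents who act in turn, each of whom keeps either all or none of the old signals of each agent.

**Theorem 10.** *Assume $\mathrm P\ne\mathrm{NP}$. Fix a periodic pattern and $\kappa\ge9$. The chain diagrams that follow its truncations and have at most $\kappa$ values per variable admit an FPTAS if and only if every audience is finite or cofinite.*

In words, whatever one agent remembers forever must eventually become known to all. In both theorems the positive part comes from Theorem 8. The negative part holds even for nonnegative rewards and the multiplicative guarantee.

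### 5.1 The Tractable Patterns

*Proof of Theorem 9, sufficiency.* For a set $J$ of steps, let $A(J)=\{O_t,D_t,V_t,X_{t+1}:t\in J\}$. Call $X_t$ an *end* of $J$ if exactly one of $t-1$ and $t$ lies in $J$. Let $J$ be a union of blocks of $s$. By nestedness, $\partial A(J)$ contains only ends of $J$ and signals generated outside $J$ whose audiences contain $J$. These signals are merely remembered.

We build a tree for $A(\Gamma_s)$ from trees for the blocks of $s$. Combine the blocks along a tree decomposition of their contact graph of width at most $f$, as in Proposition 2, hanging each block below a bag that contains it. Every edge that leaves a resulting group of blocks has an endpoint in the bag at the top of the group. Each end of the group is therefore an end of one of the blocks in that bag, or an end of $\Gamma_s\setminus\{s\}$. There are at most $2f(f+1)+2f$ such ends.

Next, merge $X_{s+1}$ with $V_s$, then add $D_s$, then $A(\Gamma_s\setminus\{s\})$, and finally $O_s$. The first of these clusters has no decision and at most four boundary variables. In the others, $H$ consists of at most $2f$ states and $Q\subseteq\{O_s\}$. For $s=0$ we only add $X_1$. The result is a $(2f(f+2),\kappa)$-hierarchy. □

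*Proof of Theorem 10, sufficiency.* Add the nodes one at a time, in reverse temporal order. Consider a cluster that begins in step $t$. A signal $O_s$ with $s<t-\tau$ does not act in the cluster, and it is observed by all of its decisions or by none. Hence $H\cup Q$ lies among $X_t$, $D_t$ and $O_{t-\tau},\dots,O_t$. Leaves have $|H\cup Q|\le4$, so we have a $(\tau+4,\kappa)$-hierarchy. □

### 5.2 The Intractable Patterns

Decentralized decision problems with large, arbitrarily correlated signals are known to be NP-hard [18]. Here the whole system must pass through a bounded hidden state, so we need a way to compare large values through it.

An *automaton of order $w$* has nonnegative rational $w\times w$ matrices $M_t(o,a)$, indexed by the signal and the action at step $t$. It also has a unit basis vector $\alpha$ and a nonnegative vector $\beta$. The *weight* of an outcome is
$$
\alpha^{\mathsf T}M_1(o_1,a_1)\cdots M_n(o_n,a_n)\beta .
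$$
Taking Kronecker products of automata multiplies their weights and their orders. In what follows, signals and actions that are not mentioned have a single value, and matrices that are not mentioned are identities.

Suppose that only $z$ signal sequences, the *scenarios*, can have nonzero weight. Suppose also that every weight is either $1$ or at most $1-\eta$, where $\eta>0$. A pure strategy is *perfect* if it has weight $1$ in every scenario.

**Lemma 11.** *Given such an automaton and a pattern, one can build in polynomial time a chain diagram with $w+1$ values per state and nonnegative rewards, on which a multiplicative approximation with $\epsilon=\eta/z$ decides whether a perfect strategy exists.*

*Proof.* Make each signal uniform and independent of the state. Scale all matrices by one positive constant so that their row sums are at most one, and use them as transitions. Send the missing mass to an absorbing failure state. The only reward is at the last step, where it is $(M_n(o,a)\beta)_x$ in state $x$ and zero in the failure state.

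The expected utility is then a known constant $\gamma>0$ times the sum of the weights over all scenarios. If a perfect strategy exists, then $\mathrm{MEU}=\gamma z$, and the approximation has value at least $\gamma z/(1+\epsilon)>\gamma(z-\eta)$. Otherwise $\mathrm{MEU}\le\gamma(z-\eta)$. □

To compare labels from a set of size $\nu$, identify them with $0,1/\nu,\dots,(\nu-1)/\nu$. Define the nonnegative unit vectors $e(x)=(1-x^2,\,2x)/(1+x^2)$. Then
$$
\langle e(x),e(y)\rangle=1-\frac{2(x-y)^2}{(1+x^2)(1+y^2)} .
$$
This equals $1$ if $x=y$, and is at most $1-1/(2\nu^2)$ otherwise.

A *wire* between two steps multiplies the weight by $\langle e(x),e(y)\rangle$, where $x$ and $y$ are determined by the signal and action at the respective steps. An automaton of order two implements it by holding $e(x)$ from one step to the other. Wires whose time intervals overlap at most in endpoints can share this automaton. In every construction below, $\eta=1/(2\nu^2)$.

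*Proof of Theorem 9, necessity.* There are three cases.

*Case 1: some pattern is not nested.* There are $s<s'$ with steps $t\in\Gamma_s\cap\Gamma_{s'}$ and $t'\in\Gamma_{s'}\setminus\Gamma_s$. We reduce from 3-colorability.

The signals $O_s$ and $O_{s'}$ are vertices, and $D_s$ and $D_{t'}$ choose colors. The decision $D_t$ chooses a tuple $(u,v,a,b)$ such that $a=b$ if $u=v$, and $a\ne b$ if $uv$ is an edge. Four wires compare its components with $O_s$, $O_{s'}$, $D_s$ and $D_{t'}$. The order is 16, and the scenarios are the pairs of vertices.

The decision $D_s$ sees only $u$, and $D_{t'}$ sees only $v$, whereas $D_t$ sees both. A perfect strategy thus exists exactly when there are maps $a(u)$ and $b(v)$ that agree with each other and form a proper coloring. By Lemma 11, an FPTAS would give $\mathrm P=\mathrm{NP}$.

*Case 2: the number of runs is unbounded.* We reduce from the W[1]-complete problem of finding a clique of size $h$ [6]. Enumerate $\mathcal P$ until an audience $\Gamma_s$ with more than $h$ runs appears. Choose steps $s<a_1<b_1<\dots<a_h<b_h$ with $a_l\notin\Gamma_s$ and $b_l\in\Gamma_s$.

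The signal $O_s$ is a pair $i<j$ from $\{1,\dots,h\}$, and $D_s$ chooses an ordered pair $(u,u')$ of adjacent vertices. Each $D_{a_l}$ chooses a vertex. Each $D_{b_l}$ chooses a tuple $(i,j,u,u',v)$ in which $v=u$ if $l=i$, and $v=u'$ if $l=j$. Wires along $s,b_1,\dots,b_h$ compare the labels $(i,j,u,u')$. A wire from $a_l$ to $b_l$ compares the vertex chosen at $a_l$ with $v$. The order is four.

The decisions $D_{a_l}$ see no informative signal, so they choose fixed vertices. These choices extend to a perfect strategy exactly when the vertices are pairwise adjacent. The time needed to find the pattern depends only on $h$, so an FPTAS would give $\mathrm{FPT}=\mathrm W[1]$.

*Case 3: the patterns are nested and the contact graphs have unbounded treewidth.* Graphs of large treewidth contain subdivisions of large walls [17]. The subgraphs of contact graphs with maximum degree three therefore form a recursively enumerable class of unbounded treewidth.

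We use the following theorem [7, 8]. For any recursively enumerable class of graphs of unbounded treewidth, binary constraint satisfaction, with one variable per vertex and one relation per edge, is not fixed-parameter tractable in the size of the graph unless $\mathrm{FPT}=\mathrm W[1]$.

Take an instance on such a subgraph, find a pattern containing it by enumeration, and properly color the subgraph with four colors. Each vertex $c$ is a block $\Gamma_c$. We make its signal $O_c$ binary, and say that $c$ *fires* if $O_c=1$. The blocks are disjoint, so the decisions in $\Gamma_c$ see $O_c$ and no other informative signal. Each of these decisions either is *idle* or announces an assignment $y$ to $c$ and its neighbors that satisfies the constraints at $c$.

Each color has an automaton of order four. Two of its states are called *new* and *done*, and the other two hold a vector $e(\cdot)$. It starts in *new*, and $\beta$ is the sum of the basis vectors *new* and *done*. At a step $t$ in a block $\Gamma_c$ of that color, its matrix is as follows.

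- If $t=c$, the matrix is zero unless the decision announces exactly when $c$ fires.
- Apart from this, an idle action gives the identity.
- An announcement $y$ gives $ab^{\mathsf T}$. Here $a$ is *new* if $t=c$, and $e(y,t)$ otherwise. The vector $b$ is *done* if $t=\max\Gamma_c$, and $e(y,t^+)$ otherwise, where $t^+$ is the next step of $\Gamma_c$.

The weight of this automaton is a product of inner products, each of which is $1$ or at most $1-\eta$. It is zero if two blocks of the color fire, since no vector $b$ has a component on *new*. We take as scenarios the signal sequences in which at most one block of each color fires. There are polynomially many.

A fifth automaton checks the edges. For each edge $cc'$, fix two consecutive steps that witness it. Their factor is $1$ if either decision is idle. Otherwise it is $\langle e(x),e(x')\rangle$, where $x$ and $x'$ are the two announcements restricted to $\{c,c'\}$. Order four suffices. The earlier step uses the vector $(0,0,1,0)$ if idle and $(e(x),0,1)$ otherwise. The later step uses $(0,0,1,1)$ if idle and $(e(x'),1,0)$ otherwise. The total order is $4^5=1024$.

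A solution of the instance gives a perfect strategy: each decision announces the restriction of the solution when its block fires, and is idle otherwise. Conversely, consider a perfect strategy.

- When no block fires, a first announcement in any color would have weight zero. Hence every decision is idle whenever its block does not fire.
- When only $c$ fires, step $c$ announces some $y_c$. The labels $(y,t^+)$ then force each later step of $\Gamma_c$ to announce the same $y_c$.
- When two adjacent blocks $c$ and $c'$ fire, the fifth automaton forces $y_c$ and $y_{c'}$ to agree on $c$ and $c'$.

The values $y_c(c)$ therefore satisfy every constraint. By Lemma 11, an FPTAS would give $\mathrm{FPT}=\mathrm W[1]$. □

*Proof of Theorem 10, necessity.* If some audience is neither finite nor cofinite, there are agents $i,i',j$ such that $i$ keeps the old signals of $j$ and $i'$ does not. We reduce from satisfiability by testing a random clause, as in [16]. The automaton has the four states of a color automaton above, together with one stored bit, so its order is eight. It starts in *new* and must finish in *done*.

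In a first phase, agent $j$ receives one binary signal for each clause $c$. The value $1$ applies the matrix $\mathit{new}\cdot e(c)^{\mathsf T}$, and the value $0$ applies the identity. We then wait more than $\tau$ steps.

In a second phase we go through the variables of the formula. For each of them, agent $i'$ chooses a truth value, which overwrites the stored bit. Agent $i$ then gets one step for each occurrence of the variable, at which it may pass or claim. Passing applies the identity. Claiming an occurrence in clause $c'$ applies $e(c')\cdot\mathit{done}^{\mathsf T}$ if the stored bit makes the literal true, and the zero matrix otherwise.

Nonzero weight requires exactly one signal equal to $1$, so the scenarios are the clauses. In scenario $c$, the weight is $1$ exactly when agent $i$ makes a single claim, on a true literal of $c$. In the second phase agent $i$ knows $c$, while agent $i'$ has no information about it. A perfect strategy thus exists exactly when the formula is satisfiable, and Lemma 11 completes the proof. □

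## 6 CONCLUSION

The approximation scheme for influence diagrams extends well beyond bounded treewidth and bounded cardinality. Cardinality needs to be bounded only for boundary variables that are hidden from some decision in a part, and variables that a whole part merely remembers do not contribute to its width. The guarantee can also be made independent of the origin of the utility scale. For the two families of chain diagrams considered here, no further information pattern admits an FPTAS under standard assumptions.

The polynomial has a high degree, which we have not tried to optimize. Our dichotomies concern chain diagrams only, and a classification of arbitrary graphs remains open. We also do not know how to find a hierarchy efficiently when unboundedly many variables have exactly the same audience.
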